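# Logarithmic Hardness and a Constant-Factor Exception for Adaptive Minimum Cost Seed Selection under Weighted Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In adaptive minimum cost seed selection (AMCSS), an advertiser pays for seeds round by round, watching each cascade, until $\eta$ users are influenced. The best known approximation ratios, including the one stated for the GPU framework MERIT, grow as $\ln\eta$. The usual explanation is set cover, but that reduction needs users with several incoming edges of probability 1. No such users exist in the weighted cascade setting in which MERIT is tested. There, an edge into $v$ has probability $1/|N_{\rm in}(v)|$, and a seed $u$ costs $1+|N_{\rm out}(u)|$ up to scale.

In this paper, we show how far the ratio can be improved in this setting, under independent cascade diffusion. Unless NP $\subseteq$ BPP, every polynomial-time policy has ratio $\Omega(\ln\eta)$ on directed networks. The same holds on undirected networks with costs $(1+\text{degree})^\gamma$, for every fixed $0\le\gamma<1$. At $\gamma=1$, which is MERIT's cost function, the logarithm disappears on undirected networks. Greedy selection with one seed per round and fresh samples then has a constant ratio, although the constant we prove is large. This case still has no approximation scheme unless NP $\subseteq$ BPP.

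## 1 INTRODUCTION

A social advertising campaign is often commissioned with a fixed goal: at least $\eta$ users must adopt the product. The advertiser pays some users, called *seeds*, and relies on word of mouth for the rest. Since word of mouth is random, it helps to recruit seeds in rounds and stop once the goal is met. Minimizing the expected payment is the AMCSS problem [8, 18].

Existing algorithms are greedy. ASTI [18] estimates the influence of each candidate with multi-root reverse reachable sets (mRR-sets). MERIT [1] adds heterogeneous costs and a GPU implementation, and states a guarantee of order $\ln\eta$. For arbitrary probabilities this order is optimal, because AMCSS contains set cover [2, 7].

However, these algorithms are not run with arbitrary probabilities. MERIT is evaluated with $p(u,v)=1/|N_{\rm in}(v)|$ and $c(u)=0.01(1+|N_{\rm out}(u)|)$, on two directed and two undirected networks. Related work uses the same kind of setting [3, 10]. The probabilities entering a user sum to 1, so a second active neighbor adds at least half as much activation probability as the first. An element of a set cover instance behaves in the opposite way: a second covering set adds nothing. The standard reduction therefore says nothing about this benchmark.

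In this paper, we show that the answer depends on the direction of the edges and on how costs grow with degree (Table 1). All results concern independent cascade diffusion with the above probabilities. Our contributions are as follows.

- We prove that a ratio of $\Omega(\ln\eta)$ is unavoidable on directed networks with MERIT's costs, unless NP $\subseteq$ BPP. The same holds on undirected networks when cost is any fixed sublinear power of the degree, including unit costs. Both bounds allow every batch size and an additive term.
- We prove unconditional lower bounds on the cost of every adaptive policy on undirected networks with MERIT's costs. In particular, the expected total degree of the seeds is within a factor 2 of the expected number of edges among the influenced users.
- We use these lower bounds to show that, on the same networks, greedy selection with one seed per round and fresh samples has a constant ratio. It always reaches $\eta$ and is compared with the optimal adaptive policy. The ratio cannot be made arbitrarily close to 1 in polynomial time unless NP $\subseteq$ BPP.

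**Table 1: Ratios under weighted cascade. Lower bounds are for polynomial-time policies and assume NP $\not\subseteq$ BPP. The bound of [2] is for greedy with exact influence values.**

| Network | Seed cost | Lower bound | Upper bound |
|---|---|---|---|
| directed | $1+$ out-degree | $\Omega(\ln\eta)$, Thm. 3.1 | $4(1+\ln\eta)$ [2] |
| undirected | $(1+\text{degree})^\gamma$, $0\le\gamma<1$ | $\Omega(\ln\eta)$, Thm. 3.1 | $4(1+\ln\eta)$ [2] |
| undirected | $1+\text{degree}$ | $1+\Omega(1)$, Thm. 3.3 | $O(1)$, Thm. 3.2 |

## 2 PRELIMINARIES

A network is a simple directed graph $G=(V,E)$ with $n$ nodes. It is *undirected* if $E$ is symmetric. In that case, $d_v$ is the degree of $v$, ${\rm vol}(S)=\sum_{v\in S}d_v$, and $e(A)$ is the number of undirected edges with both ends in $A$.

For $\gamma\in[0,1]$, let $c_\gamma(u)=(1+|N_{\rm out}(u)|)^\gamma$. We call $c_1$ the *degree cost*. It is 100 times the cost used in [1], and scaling does not change ratios. We write $c$ for the cost in force and $c_{\max}$ for its largest value.

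### 2.1 The Influence Diffusion Model

We use the independent cascade model with *weighted cascade* probabilities [12]. Each arc $(u,v)$ is live with probability $1/|N_{\rm in}(v)|$, independently of all other arcs, including $(v,u)$. A node is active if a seed reaches it along live arcs.

For $v\in U\subseteq V$, let $I_U(v)$ be the number of nodes that $v$ reaches inside $U$, counting $v$ and keeping the original probabilities. For an integer $r\ge1$, define

$$\Gamma_U^r(v)=\mathbb E[\min\{I_U(v),r\}],\qquad \rho_U(r)=\max_{v\in U}\frac{\Gamma^r_U(v)}{c(v)}.$$

Both quantities are nondecreasing in $U$ and in $r$.

### 2.2 Problem Definition

In each round, a *policy* either stops, or seeds an inactive node and observes all arcs leaving the nodes that become active. Policies may be randomized. A policy that seeds in batches can be simulated at no extra cost, so our lower bounds apply to it as well.

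*Definition 2.1 (AMCSS).* Given $G$, $c$ and $1\le\eta\le n$, a policy is *feasible* if it always activates at least $\eta$ nodes. The goal is a feasible policy of minimum expected cost. This minimum is denoted by OPT.

Let $U_i$ be the inactive set before round $i$, and let $\eta_i=\eta-|V\setminus U_i|$. Given the history, the arcs inside $U_i$ keep their original distribution.

*Definition 2.2.* For $0<\alpha\le1$, a policy is *$\alpha$-greedy* if it runs until $\eta$ nodes are active and, given any history, its next seed $v$ satisfies
$$\mathbb E[\Gamma^{\eta_i}_{U_i}(v)]\ge\alpha\,\rho_{U_i}(\eta_i)\,\mathbb E[c(v)].$$

### 2.3 Existing Solutions

Al-Thani, Cui and Nagarajan [2] prove that exact greedy has ratio $4(1+\ln\eta)$. MERIT with batch size $b$ is stated to cost $O(\ln\eta)\,\mathbb E[c(\pi^o)]+b+1$, where costs are normalized to be at most 1 and $\pi^o$ is the best policy with the same spending per round [1, Theorem 3.1].

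Tang et al. [18, Theorem 3.3] show that the mRR estimate of $\Gamma^{\eta_i}_{U_i}(v)$ has mean between $1-1/e$ and 1 times the true value. Since the true value is at least 1, polynomially many fresh mRR-sets estimate all these means within relative error $\epsilon/4$, except with probability $\epsilon/(2n)$. Costs lie in $[1,n]$. Hence choosing the best coverage-to-cost ratio is a polynomial-time $\alpha$-greedy policy with $\alpha=(1-1/e)(1-\epsilon)$. This is MERIT's selection rule with $b=1$ and without reuse of samples.

## 3 THE LIMITS OF APPROXIMATION

Our three main results are stated below. This section explains the ideas, and Section 7 contains the full proofs.

**THEOREM 3.1.** *Consider either of the following classes of instances:*

1. *directed networks with degree costs;*
2. *undirected networks with costs $c_\gamma$, for a fixed $0\le\gamma<1$.*

*There is a constant $\delta>0$, depending on the class, with the following property. Unless NP $\subseteq$ BPP, no feasible polynomial-time policy has expected cost at most $\delta\ln\eta\cdot({\rm OPT}+c_{\max})$ on all instances with sufficiently large $\eta$.*

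**THEOREM 3.2.** *On undirected networks with degree costs, every $\alpha$-greedy policy has expected cost at most $(620/\alpha)^2\,{\rm OPT}$.*

**THEOREM 3.3.** *There is a constant $\epsilon_1>0$ such that approximating OPT within $1+\epsilon_1$ is NP-hard on undirected networks with degree costs. No feasible polynomial-time policy has this ratio unless NP $\subseteq$ BPP.*

The constant in Theorem 3.2 is not optimized. The theorem settles the dependence on $\eta$, but it does not improve on $4(1+\ln\eta)$ numerically at realistic thresholds.

### 3.1 The Cost Floor

An attempt to activate $v$ succeeds with probability $1/d_v$, and a success opens up to $d_v$ new attempts. Thus diffusion on an undirected network neither creates nor destroys attempts on average, except where an edge falls inside the active set. The seeds must pay for those edges.

**THEOREM 3.4.** *Let $G$ be undirected and $c=c_1$. Consider any policy, feasible or not, with seed set $S$ and final active set $A$. Let $a_v=\Pr[v\in A]$. Then*

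$$\mathbb E[e(A)]\le\mathbb E[{\rm vol}(S)]\le2\,\mathbb E[e(A)],\tag{1}$$

$$\mathbb E[c(S)]\ge\mathbb E|A|,\tag{2}$$

$$\mathbb E[c(S)]\ge\tfrac14\sum_{v}c(v)\,a_v^2.\tag{3}$$

For a fixed seed set, (2) follows from a bound of Schoenebeck and Tao [16]. Inequality (3) is the one we need most. It says that two independent runs of a policy overlap, in expectation, only in a set that is cheap to buy outright.

*Example 3.5.* By (2), (3) and Cauchy–Schwarz,
$${\rm OPT}\ge\max\Big\{\eta,\ \frac{\eta^2}{4\sum_v1/c(v)}\Big\}.$$
In the units of [1], no algorithm can have expected cost below $0.01\eta$ on DBLP or YouTube under independent cascade. A star with $\eta$ nodes attains ${\rm OPT}=\eta$.

### 3.2 Simulating Set Cover

To encode an element, we need a subnetwork in which one active terminal is almost as good as all of them. No single node can do this, but a chain of cliques can.

A clique under weighted cascade is critical. If a weak link of relative weight $\lambda$ feeds it from a set with active fraction $x$, its own active fraction is about $\sqrt{2\lambda x}$. Each clique therefore takes the square root of the ratio between two input levels. Logarithmically many cliques make the ratio almost 1. Leaves attached to the last clique make its output dominate the node count.

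**LEMMA 3.6.** *Given an integer $f\ge1$ and $\beta\in(0,1)$, one can build in time polynomial in $f/\beta$ an undirected graph $H$ with $f$ pairwise nonadjacent terminals. All terminals have the same neighbors, called connectors. Let $\psi(j)$ be the expected number of active nonterminals when $j$ terminals are seeded and the others are never activated. Then:*

1. *$1\le\psi(1)\le\psi(f)\le(1+\beta)\psi(1)$;*
2. *when all terminals are seeded, each connector is active with probability at most $\beta$.*

The reduction attaches many copies of $H$ to one *hub* per set. It needs a hub to cost much less than the number of copies it serves. One-way arcs provide such a discount, and so does any $\gamma<1$. Undirected degree costs do not.

### 3.3 Greedy Selection with Degree Costs

The usual analysis of greedy pays about OPT each time the remaining target is halved. Two lemmas remove this loss. The first shows that small targets are cheap.

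**LEMMA 3.7.** *On an undirected network with degree costs, for every nonempty $U\subseteq V$ and all $1\le r\le R$,*
$$\rho_U(R)\le17\sqrt{R/r}\;\rho_U(r).$$

In general, only the factor $R/r$ is available, and summing the resulting prices gives a harmonic series. The square root gives a series dominated by its largest scale.

*Example 3.8.* On a clique whose size tends to infinity, a cascade converges to a Poisson(1) branching process. Its size truncated at $r$ has mean $\Theta(\sqrt r)$, so the exponent $1/2$ is best possible. On a long directed path, $\rho_V(1)=1$ and $\rho_V(R)\ge R/2$, so the lemma fails for directed networks.

The second lemma replays an optimal policy on an independent realization. Let $A^*$ be its final active set. For $A\subseteq V$, define the *overlap*
$$\omega(A)=\mathbb E[c(A^*\cap A)]=\sum_{v\in A}c(v)\Pr[v\in A^*].$$

**LEMMA 3.9.** *On an undirected network with degree costs, fix $A\subsetneq V$ and let $U=V\setminus A$. For every $R\ge1$,*
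$$\mathbb E[\min\{|A^*\cap U|,R\}]\le\rho_U(R)\,({\rm OPT}+2\omega(A)).$$

Let ALG be the expected cost of greedy. By (3), the expected overlap of its active set is only $O(\sqrt{{\rm OPT}\cdot{\rm ALG}})$. The two lemmas bound ALG by a constant times the sum of OPT and this overlap, which gives Theorem 3.2.

## 4 RELATED WORK

**Seed minimization.** Goyal et al. [9] give logarithmic bicriteria guarantees for the non-adaptive problem. Golovin and Krause [8] introduce adaptive submodular cover, and [2] proves the $O(\ln\eta)$ ratio for it. To our knowledge, published work contains neither a superconstant hardness result for AMCSS under weighted cascade nor a sublogarithmic ratio for the benchmark of [1] on general undirected graphs.

**Undirected networks.** The closest work is by Schoenebeck and Tao [16]. They prove that influence maximization is APX-hard on undirected networks, including under weighted cascade. They also bound the influence of a fixed seed set by its size plus its edge cut. Khanna and Lucier [13] study greedy influence maximization, and de Azevedo and Hennebelle [6] study adaptivity gaps. Their undirected results assume $p(u,v)=p(v,u)$, which weighted cascade generally violates.

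**Techniques.** Exploring a critical cascade as a martingale is standard for random graphs [14]. Charging each covered element a price goes back to Chvátal [5]. Attaching a clique to keep a node from being activated appears in [17]. We use all three ideas.

## 5 CONCLUSION

Under weighted cascade, and assuming NP $\not\subseteq$ BPP, the order $\ln\eta$ cannot be improved for directed networks with MERIT's costs. On undirected networks it is necessary for every cost exponent $0\le\gamma<1$, while a constant ratio is achievable at $\gamma=1$. The best constant remains open. Our upper bound does not cover batches, reused mRR-sets or the linear threshold model.

## REFERENCES

[1] Efficient GPU-Accelerated Reverse Sampling for Adaptive Minimum Cost Seed Selection. 2026. Manuscript; code and technical report at github.com/gongyguo/MERIT.

[2] H. Al-Thani, Y. Cui, and V. Nagarajan. 2022. Minimum Cost Adaptive Submodular Cover. arXiv:2208.08351.

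[3] S. Bian, Q. Guo, S. Wang, and J. X. Yu. 2020. Efficient Algorithms for Budgeted Influence Maximization on Massive Social Networks. *PVLDB* 13, 9.

[4] M. Chlebík and J. Chlebíková. 2006. Complexity of Approximating Bounded Variants of Optimization Problems. *Theor. Comput. Sci.* 354, 3.

[5] V. Chvátal. 1979. A Greedy Heuristic for the Set-Covering Problem. *Math. Oper. Res.* 4, 3.

[6] G. de Azevedo and U. Hennebelle. 2026. Adaptivity Gaps for Influence Maximization: Percolation and Depletion. arXiv:2611.39973.

[7] I. Dinur and D. Steurer. 2014. Analytical Approach to Parallel Repetition. In *STOC*.

[8] D. Golovin and A. Krause. 2011. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. *JAIR* 42. Revised in 2017, arXiv:1003.3967.

[9] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. 2013. On Minimizing Budget and Time in Influence Propagation over Social Networks. *Social Netw. Anal. Mining* 3.

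[10] Q. Guo, C. Feng, F. Zhang, and S. Wang. 2023. Efficient Algorithm for Budgeted Adaptive Influence Maximization: An Incremental RR-set Update Approach. *Proc. ACM Manag. Data* 1, 3.

[11] T. E. Harris. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proc. Cambridge Philos. Soc.* 56.

[12] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence through a Social Network. In *KDD*.

[13] S. Khanna and B. Lucier. 2014. Influence Maximization in Undirected Networks. In *SODA*.

[14] A. Nachmias and Y. Peres. 2010. The Critical Random Graph, with Martingales. *Israel J. Math.* 176.

[15] R. Raz and S. Safra. 1997. A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. In *STOC*.

[16] G. Schoenebeck and B. Tao. 2019. Influence Maximization on Undirected Graphs: Towards Closing the $(1-1/e)$ Gap. In *EC*.

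[17] G. Schoenebeck, B. Tao, and F.-Y. Yu. 2020. Limitations of Greed: Influence Maximization in Undirected Networks Re-visited. In *AAMAS*.

[18] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, and A. Lim. 2019. Efficient Approximation Algorithms for Adaptive Seed Minimization. In *SIGMOD*. Full version: arXiv:1907.09668.

## 6 NOTATIONS

**Table 2: Main notation.**

| Notation | Description |
|---|---|
| $d_v$, ${\rm vol}(S)$, $e(A)$ | degree, total degree, number of induced edges |
| $c_\gamma$, $c_{\max}$ | cost with exponent $\gamma$, largest cost |
| $\Gamma^r_U(v)$ | expected influence of $v$ inside $U$, truncated at $r$ |
| $\rho_U(r)$ | best ratio of $\Gamma^r_U$ to cost |
| $A^*$, $\omega(A)$ | final active set of an optimal policy, overlap with it |
| $x_+$ | $\max\{x,0\}$ |

## 7 MISSING PROOFS

### 7.1 Tokens and Bursts

We expose cascades on undirected networks one arc at a time. When a node $u$ becomes active, it issues a *token* $(u,v)$ for each neighbor $v$ that is inactive at that moment. Pending tokens are processed one by one, in any order that depends only on the past.

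If $v$ is already active when $(u,v)$ is processed, the token is *discarded*. Otherwise it is an *attempt*, which activates $v$ with probability $1/d_v$. The round ends when no token is pending, and its outcome does not depend on the order. Each undirected edge carries at most one token. The process has bounded length, so optional stopping applies throughout.

Suppose $v\in U$ has just become active. We may immediately process all tokens that $v$ sends into $U$, and recursively those that the newly activated nodes send into $U$, leaving other tokens pending. The nodes activated in this way, together with $v$, form the *burst of $v$ in $U$*.

**LEMMA 7.1.** *Assume degree costs, and condition on any history.*

1. *If $v\in U$ is seeded, the size $N$ of its burst satisfies $\mathbb E[\min\{N,r\}]\le\rho_U(r)c(v)$.*
2. *If a token into $U$ is processed, followed by the burst on success, the number $N$ of activated nodes satisfies $\mathbb E[\min\{N,r\}]\le2\rho_U(r)$.*

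*Proof.* The size of the burst is distributed as $I_{U'}(v)$, where $U'\subseteq U$ consists of the nodes of $U$ that were inactive just before. This gives the first claim. A token into $v$ succeeds with probability at most $1/d_v$, and $c(v)/d_v\le2$. This gives the second. ∎

### 7.2 Proof of Theorem 3.4

Let $X$ be the number of pending tokens and $A$ the current active set. Let $J_v$ be the number of active neighbors of $v$ when it becomes active. This activation adds $d_v-J_v$ to $X$ and $J_v$ to $e(A)$.

Consequently, $X+e(A)$ rises by $d_v$ when $v$ is seeded and falls by 1 on a discard. On an attempt at $v$, it changes by $-1+d_v\mathbb 1_{\{\text{success}\}}$, which has mean zero. Since $X=0$ at the end,
$$\mathbb E[e(A)]=\mathbb E[{\rm vol}(S)]-\mathbb E[\text{number of discards}].$$
Discarded tokens lie on distinct edges inside $A$. This proves (1).

The nodes of $A\setminus S$ are activated along distinct edges inside $A$. Hence $|A|\le|S|+e(A)$, and (2) follows from (1).

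For (3), let $q_{v,j}\le1/d_v$ be the probability that $v$ is activated by the $j$-th attempt on it, and let $q_v=\sum_jq_{v,j}$. In this event $J_v\ge j$. The function $x\mapsto q_{v,\lceil x\rceil}$ on $(0,\infty)$ is at most $1/d_v$ and has integral $q_v$. Its first moment is therefore at least $d_vq_v^2/2$, that is,
$$\sum_j(j-\tfrac12)\,q_{v,j}\ge d_vq_v^2/2.$$
Since $e(A)=\sum_{v\in A}J_v$, we obtain
$$\mathbb E[e(A)]\ge\tfrac12\sum_v(d_vq_v^2+q_v)\ge\tfrac12\sum_vc(v)q_v^2.$$
Let $s_v=\Pr[v\in S]$. Then $a_v=s_v+q_v$, so $a_v^2\le q_v^2+2s_v$. By (1),
$$\sum_vc(v)a_v^2\le2\,\mathbb E[e(A)]+2\,\mathbb E[c(S)]\le4\,\mathbb E[c(S)].\qquad∎$$

### 7.3 Proof of Lemma 3.6

**Construction.** Let $\varepsilon=\beta/7$, and let $t$ be the least integer with $2f(2/3)^t\le\varepsilon$. Set
$$D=f+\lceil f\,256^t/\varepsilon\rceil,\quad\lambda_i=16^{-i}/D,\quad\Lambda_i=\lambda_i+\lambda_{i+1},\quad T=\lceil3t/(\varepsilon\lambda_t^2)\rceil.$$
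Let $w$ be the least multiple of $16^{t+1}D(D-f)$ with $w\ge6T^2/(\varepsilon\lambda_t)$. All these parameters are polynomially bounded in $f/\beta$. Besides the terminals, $H$ has the following parts.

- There are cliques $Q_1,\dots,Q_t$, each with $w+1$ nodes. For $2\le i\le t$, a $\lambda_iw$-regular bipartite graph joins $Q_{i-1}$ and $Q_i$.
- Each node of $Q_t$ has $\lambda_{t+1}w$ private leaves. The total number of leaves is $\ell=(w+1)w\lambda_{t+1}$.
- There is a set $Q_0$ of $(w+1)w\lambda_1/(D-f)$ connectors. Each is adjacent to all terminals and to $D-f$ nodes of $Q_1$. We assign them consecutive cyclic intervals of $Q_1$, so each node of $Q_1$ meets $\lambda_1w$ connectors.

A connector has degree $D$, and a node of $Q_i$ with $i\ge1$ has degree $(1+\Lambda_i)w$. Since $|Q_0|\ge D$, we have $\psi(1)\ge1$. Clearly $\psi(1)\le\psi(f)$.

**A branching process.** An individual of type $i\in\{1,\dots,t\}$ has independent Poisson numbers of children of types $i-1$, $i$ and $i+1$. The means are $\lambda_i$, $1$ and $\lambda_{i+1}$, each divided by $1+\Lambda_i$. Children of type $t+1$ are deleted. An individual of type 0 has no children and is marked with probability $x_0=1/D$.

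Let $x_i$ be the probability that type $i$ has a marked descendant, and let $x_{t+1}=0$. Define
$$F_i(x)=-(1+\Lambda_i)\ln(1-x)-x=\Lambda_ix+(1+\Lambda_i)\sum_{k\ge2}x^k/k.$$
Conditioning on the children gives
$$F_i(x_i)=\lambda_ix_{i-1}+\lambda_{i+1}x_{i+1}.\tag{4}$$
If $x_{i-1}\ge\lambda_{i-1}=16\lambda_i$, then $F_i(x_i)\ge16\lambda_i^2>F_i(3\lambda_i)$. As $x_0=\lambda_0$, induction yields
$$x_i\ge3\lambda_i\quad\text{and}\quad F_i(x_i)\ge16\lambda_i^2\qquad(1\le i\le t).\tag{5}$$

**One terminal.** The offspring means define a Markov chain on types, absorbed at 0 or $t+1$, with drift at most $-\lambda_t/2$. Its expected absorption time is at most $2t/\lambda_t$. The branching process thus has expected size at most $3t/\lambda_t$, and its size exceeds $T$ with probability at most $\varepsilon\lambda_t$.

Explore live arcs backwards from $v\in Q_t$, ignoring leaves and stopping at connectors. Mark a connector if its arc from the seeded terminal is live. If a marked connector is found, then $v$ is active.

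While at most $T$ nodes have been found, the number of new in-neighbors of a clique node in one class is binomial. Its total variation distance from the corresponding Poisson law is at most $(T+1)/w$. The first $T$ steps can therefore be coupled with the branching process, except with probability $3T(T+1)/w\le\varepsilon\lambda_t$. Hence $v$ is active with probability at least $x_t-2\varepsilon\lambda_t\ge(1-\varepsilon)x_t$. Its leaves are then active too, so
$$\psi(1)\ge(1-\varepsilon)\,\ell x_t.\tag{6}$$

**All terminals.** Let $y_i$ be the largest activation probability in $Q_i$, and let $y_{t+1}=0$. A clique node $v$ is active exactly when, for some neighbor $u$, the arc $(u,v)$ is live and a terminal reaches $u$ while avoiding $v$. These events are increasing. For $u\in Q_j$ the event has probability at most $y_j/d_v$, and for a leaf $u$ it is impossible.

By Harris's inequality [11], the probability that none of these events occurs is at least the product of the probabilities of their complements. Using $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, we get
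$$F_i(y_i)\le\lambda_iy_{i-1}+\lambda_{i+1}y_{i+1}+1/w.\tag{7}$$
A union bound gives $y_0\le f/D+y_1$.

Apply (7) at an index attaining $y=\max_{1\le i\le t}y_i$. Since $F_i(y)\ge\Lambda_iy+y^2/2$, we obtain $y^2/2\le\lambda_1f/D+1/w$, and hence $y\le f/D$. Therefore $y_0\le2f/D\le\beta$, which proves the second claim.

**Contraction.** By (5), $x_i\ge2\Lambda_i$. The nonlinear terms thus make up at least half of $F_i(x_i)$, and for $z\ge0$,
$$F_i((1+z)x_i)\ge(1+\tfrac32z)F_i(x_i).$$
Let $z_i=(y_i/x_i-1)_+$ for $0\le i\le t$, and let $z_{t+1}=0$. By (5), $1/w\le\varepsilon F_i(x_i)$. Comparing (7) with (4) gives
$$\tfrac32z_i\le\max\{z_{i-1},z_{i+1}\}+\varepsilon.$$
So $z_i'=(z_i-2\varepsilon)_+$ satisfies $\frac32z_i'\le\max\{z'_{i-1},z'_{i+1}\}$.

Whenever $z'_{i+1}\le z'_i$, this forces $\frac32z_i'\le z'_{i-1}$. Downward induction from $z'_{t+1}=0$ shows that it holds for all $1\le i\le t$. Since $z_0\le2f$, we conclude that $z_t\le2\varepsilon+2f(2/3)^t\le3\varepsilon$.

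Counting leaves, clique nodes and connectors separately,
$$\psi(f)\le(1+3\varepsilon)\ell x_t+t(w+1)+|Q_0|\cdot2f/D.$$
The second term is at most $\varepsilon\ell x_t$ by the choice of $w$. Since $|Q_0|=16^t\ell/(D-f)$ and $x_t\ge3\cdot16^{-t}/D$, the third is at most $\varepsilon\ell x_t$ by the choice of $D$. With (6),
$$\frac{\psi(f)}{\psi(1)}\le\frac{1+5\varepsilon}{1-\varepsilon}\le1+\beta.\qquad∎$$

### 7.4 Proof of Theorem 3.1

We use the following result [7, 15]. There is a constant $\sigma>0$ such that, given a set system with at most $N$ elements and $N$ sets and an integer $k\le N$, it is NP-hard to distinguish these cases:

- YES: some $k$ sets cover all elements.
- NO: no $B=\lfloor\sigma k\ln N\rfloor$ sets cover all elements.

By adding copies of singletons and adjusting $N$ and $\sigma$, we may assume that every element lies in exactly $f$ sets. Let $\nu$ be the number of elements, and assume that $N$ is large.

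**The network.** Take $H$ from Lemma 3.6 with $\beta=1/(10N)$, and let $M$ be its number of nodes. Create one hub per set. For each element, create $W$ copies of $H$ and identify their terminals with the hubs of the sets containing it. Let $\Delta$ be the largest number of connectors adjacent to a hub, so $W\le\Delta\le NMW$. Put $\mu=W\psi(1)\ge W$. We complete the network according to the class.

- *Undirected class.* Add a clique $K$ with $\Delta$ nodes. Join each hub to enough nodes of $K$ to make its degree exactly $\Delta$. Let $\chi=(1+\Delta)^\gamma$.
- *Directed class.* Let $\chi=1+\lceil\sqrt\Delta\rceil$, and delete all arcs between hubs and connectors. Give each hub arcs to $\chi-1$ private *relays*. Divide its former connectors among these relays, at most $\chi-1$ each, with arcs from relay to connector. A relay has in-degree 1, and a connector keeps its in-degree. Let $K=\emptyset$.

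Asymptotic notation below refers to growing $W$. Every term written $o(W)$ is at most ${\rm poly}(N)\,W^{\theta}$ for a fixed $\theta<1$. Thus a sufficiently large $W=N^{O(1)}$ meets all requirements. Each hub costs $\chi=o(W)$, and $c_{\max}\le2\chi$. In the undirected class, all degrees are at most $2\Delta$.

By sampling, compute $\hat\psi$ within relative error $\beta$ of $\psi(1)$, with success probability 0.99. Set $\eta=\lceil(\nu-0.3)W\hat\psi\rceil$. On success,
$$(\nu-0.4)\mu\le\eta\le(\nu-0.1)\mu.$$

Let $\mathcal E$ be the event that the following hold for every element, using only arcs within its copies and from their terminals:

- each of its hubs alone reaches at least $(1-\beta)\mu$ nonterminals in its copies;
- all its hubs together reach at most $(1+2\beta)\mu$ of them.

The copies are independent. By Lemma 3.6 and Hoeffding's inequality, $\mathcal E$ fails with probability at most $2N^2e^{-2\beta^2W/M^2}\le n^{-2}$.

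**YES case.** Seed the hubs of a cover. On $\mathcal E$, at least $\nu(1-\beta)\mu\ge\eta$ nodes become active. Otherwise, seed every remaining node at cost at most $n^2$. Hence ${\rm OPT}\le k\chi+1$ and ${\rm OPT}+c_{\max}\le4k\chi$.

**NO case.** Stop any policy just before its cost would exceed $B\chi$. It seeds at most $B$ hubs. Call a copy *touched* if one of its nonterminals is seeded or receives an arc from a seeded relay. At most $B\chi$ copies are touched, since each seed costs at least 1 and a relay costs more than its out-degree.

Let $Z$ be the number of active nodes in $K$. In the undirected class,
$${\rm vol}(S)\le B\chi(1+2\Delta)^{1-\gamma}\le3B\Delta.$$
By (1), $\mathbb E\binom Z2\le3B\Delta$. Hence $\mathbb E[Z]\le1+\sqrt{6B\Delta}=o(W)$.

We next bound the number of hubs activated without being seeded. In the directed class there are none. In the undirected class, each attempt on a hub succeeds with probability $1/\Delta$ and comes from an active neighbor.

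An active connector in an untouched copy would also be active if all terminals of that copy were seeded. By Lemma 3.6, a hub has at most $\beta\Delta$ such neighbors in expectation. It has at most $B\chi M+Z$ other active neighbors. The expected number of active unseeded hubs is therefore at most $N\beta+o(1)=0.1+o(1)$.

Suppose there is no such hub. Then some element has no active hub, and its untouched copies have no active nonterminal. On $\mathcal E$, the number of active nodes is at most
$$(\nu-1)(1+2\beta)\mu+B\chi M+N\chi+Z\le(\nu-0.8)\mu+o(W)+Z.$$
By Markov's inequality, $Z<0.1\mu$ with probability $1-o(1)$. So every policy reaches $\eta$ within budget $B\chi$ with probability at most 0.15.

**Deciding set cover.** Since $\eta\le N^{O(1)}$, we can fix $\delta>0$ with $4k\delta\ln\eta\le B/4$. In the YES case, a policy with the guarantee in the theorem has expected cost at most $B\chi/4$. It then finishes within budget $B\chi$ with probability at least $3/4$. Simulating one run distinguishes the two cases with bounded error, so NP $\subseteq$ BPP. ∎

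### 7.5 Proof of Lemma 3.7

Write $\rho=\rho_U(r)$ and $m=\lfloor r/(4\rho)\rfloor$. Inequality (2), applied to a single seed, gives $\rho_U(R)\le1$. If $m=0$, then $\rho>1/4$ and the lemma follows. So assume $m\ge1$. Then
$$r/(8\rho)\le m\le r/(4\rho).$$

Fix $v\in U$ and run its cascade inside $U$, starting from $X_0\le d_v$ tokens. Divide the run into *epochs*. An epoch that starts with $X$ pending tokens selects $j=\min\{X,m\}$ of them. It processes them in turn, each followed by its burst, and is interrupted as soon as it has activated $r$ nodes. Call the epoch *full* if $X\ge m$ and *short* otherwise.

Let $g$ be the number of nodes it activates, and let $X'$ be the number of tokens pending afterwards. Given the past, three facts hold.

- (a) $\mathbb E[g]\le2\rho j\le r/2$, by Lemma 7.1.
- (b) With probability at least $1-2\rho j/r\ge1/2$, we have $g<r$, and then $X'=X-j$.
- (c) $\mathbb E[X']\le X$, because processing a token creates at most one token in expectation.

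**Short epochs.** By (b), each short epoch ends the cascade with probability at least $1/2$. From any time on, at most two short epochs remain in expectation. By (a), they activate at most $4\rho m\le r$ nodes in expectation.

If $X_0\ge m$, this is at most $4\rho X_0$. If $X_0<m$, the first epoch contributes at most $2\rho X_0$, and the cascade survives it with probability at most $2\rho X_0/r$. In both cases, short epochs contribute at most $4\rho X_0$.

**Full epochs.** Let $L=\sqrt{Rm/(4\rho)}$ and $Y=(1-X/L)_+$. Stop at the first epoch boundary where $X=0$ or $X\ge L$. Before stopping, (c) gives $\mathbb E[Y']\ge Y\ge0$, and hence
$$\mathbb E[Y'^2]-Y^2\ge\mathbb E[(Y'-Y)^2]\ge0.$$
In a full epoch, (b) shows that $Y'-Y=m/L$ with probability at least $1/2$. The left side is then at least $m^2/(2L^2)=2\rho m/R\ge\mathbb E[g]/R$.

Let $N_{\rm full}$ count the nodes activated in full epochs before stopping. Let $\mathcal L$ be the event that we stop with $X\ge L$. At the stop, $1-Y^2$ is the indicator of $\mathcal L$. Summing over epochs gives
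$$\mathbb E[N_{\rm full}]+R\Pr[\mathcal L]\le R(1-Y_0^2)\le\frac{2RX_0}{L}\le12\sqrt{R/r}\,\rho X_0.$$

The truncated size of the cascade is at most the sum of 1, the short-epoch count, $N_{\rm full}$ and $R\mathbb 1_{\mathcal L}$. Also $1\le\Gamma^r_U(v)\le\rho c(v)$. Therefore
$$\Gamma_U^R(v)\le\big(1+4+12\sqrt{R/r}\big)\rho c(v)\le17\sqrt{R/r}\,\rho c(v).\qquad∎$$

### 7.6 Proof of Lemma 3.9

Run the optimal policy on all of $G$. Whenever a node of $U$ is activated as a seed or by a token from $A$, process its burst in $U$ immediately. These bursts partition $A^*\cap U$. So $\min\{|A^*\cap U|,R\}$ is at most the sum of their sizes, each truncated at $R$.

By Lemma 7.1, the seeds contribute at most $\rho_U(R)\,{\rm OPT}$ in expectation, and each token from $A$ contributes at most $2\rho_U(R)$. A node $u\in A$ issues at most $d_u$ tokens, and does so only if $u\in A^*$. The expected number of tokens from $A$ is thus at most $\omega(A)$. ∎

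### 7.7 Proof of Theorem 3.2

Number the first $\eta$ nodes activated by greedy in order of activation. Give each node activated in round $i$ the *price* $1/\rho_{U_i}(\eta_i)$. By Definition 2.2,
$$\alpha\,{\rm ALG}\le\mathbb E[\text{sum of the }\eta\text{ prices}].\tag{8}$$

Fix a run. Let $A$ be the active set just before its last round, and write $U=V\setminus A$ and $\omega=\omega(A)$. Let $c_{(1)}\le c_{(2)}\le\cdots$ be the sorted costs of all nodes. If the $j$-th node is activated in round $i$, its price has two upper bounds.

- Fewer than $j$ nodes were active before round $i$, so one of the $j$ cheapest nodes was available. The price is at most $c_{(j)}$.
- We have $U_i\supseteq U$ and $\eta_i\ge\eta-j+1$. The price is at most $1/\rho_U(\eta-j+1)$.

Let $h\in\{0,\dots,\eta\}$ be the largest integer with $c_{(1)}+\dots+c_{(h)}\le2\omega$. The first $h$ prices sum to at most $2\omega$.

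Suppose $R=\eta-h\ge1$. Hold $A$ fixed and draw $A^*$ independently. By Markov's inequality, $c(A^*\cap A)\le2\omega$ with probability at least $1/2$. In that event $|A^*\cap A|\le h$, and so $|A^*\cap U|\ge R$. Lemma 3.9 gives
$$R/2\le\rho_U(R)\,({\rm OPT}+2\omega).$$
By Lemma 3.7, the remaining prices sum to at most
$$\sum_{r=1}^R\frac1{\rho_U(r)}\le\frac{17}{\rho_U(R)}\sum_{r=1}^R\sqrt{R/r}\le\frac{34R}{\rho_U(R)}\le68\,({\rm OPT}+2\omega).$$
In every run, the total price is therefore at most $68\,{\rm OPT}+138\,\omega$.

Let $a_v$ and $a_v^*$ be the probabilities that greedy and the optimal policy activate $v$. By Cauchy–Schwarz and (3), applied to each policy,
$$\mathbb E[\omega]\le\sum_vc(v)a_va_v^*\le4\sqrt{{\rm OPT}\cdot{\rm ALG}}.$$
Substituting in (8) and using ${\rm OPT}\le{\rm ALG}$, we obtain
$$\alpha\,{\rm ALG}\le68\,{\rm OPT}+552\sqrt{{\rm OPT}\cdot{\rm ALG}}\le620\sqrt{{\rm OPT}\cdot{\rm ALG}}.$$
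This is the claimed bound. ∎

### 7.8 Proof of Theorem 3.3

There is a constant $\epsilon_0>0$ for which the following is NP-hard [4]. Given a 3-regular graph $G_0$ with $N$ nodes and an integer $k\in[N/4,N]$, distinguish whether its independence number is at least $k$ (YES) or at most $(1-\epsilon_0)k$ (NO).

Let $D=\lceil36/\epsilon_0\rceil$ and $\eta=k$. Add a clique $K$ with $N^3$ nodes, and join each node of $G_0$ to $D-3$ nodes of $K$. Each node of $G_0$ costs $D+1$, so ${\rm OPT}\le(D+1)k$.

Consider a feasible policy with expected cost at most $(D+1)k$. It seeds a node of $K$ with probability $O(N^{-2})$. Some arc from $G_0$ to $K$ is live with probability $O(N^{-2})$ as well.

Stop the token process as soon as $k$ nodes of $G_0$ are active or any node of $K$ is active. Let $A$ and $S$ be the active nodes and the seeds in $G_0$ at that time. Let $T$ be the number of attempts made on nodes of $G_0$. Then $|A|=k$ with probability $1-O(N^{-2})$, and
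$$\mathbb E|A|=\mathbb E|S|+\mathbb E[T]/D.\tag{9}$$

**NO case.** Exactly $3|A|-e(A)$ edges of $G_0$ touch $A$, and each carries at most one attempt. If $|A|=k$, then $e(A)\ge\epsilon_0k$, since deleting one end of each induced edge leaves an independent set. Applying (9) to an optimal policy gives
$$\frac{{\rm OPT}}{D+1}\ge k\Big(1-\frac3D+\frac{\epsilon_0}D\Big)-o(1).$$

**YES case.** Seed the inactive nodes of an independent set of size $k$, one at a time, until $\eta$ is reached. Every seed but the last makes an attempt on each of its three neighbors in $G_0$, unless that neighbor is already active. Such a neighbor lies in $A\setminus S$ and is adjacent to at most three seeds. Hence
$$T\ge3(|S|-1)-3(|A|-|S|).$$
By (9), $\mathbb E|S|\le k(D+3)/(D+6)+1$. Seeds chosen after $K$ is reached add $o(1)$ in expectation. Since $(D+3)/(D+6)\le1-3/D+18/D^2$,
$$\frac{{\rm OPT}}{D+1}\le k\Big(1-\frac3D+\frac{\epsilon_0}{2D}\Big)+2.$$

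For large $N$, the two bounds differ by a factor greater than $1+\epsilon_0/(3D)$. This proves NP-hardness with $\epsilon_1=\epsilon_0/(4D)$. Finally, every run costs at most $n^2$, so polynomially many simulations estimate a policy's expected cost to any fixed relative accuracy. A polynomial-time policy with ratio $1+\epsilon_1$ would therefore distinguish the two cases with bounded error. ∎
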